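\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Diffusion Maps and Reaction Coordinates of Metastable Systems from Quasi-Polynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion maps are meant for systems too large for a numerical solution of the Fokker-Planck equation, yet their usual error bounds require a sample exponential in the intrinsic dimension. We show that fast relaxation inside the metastable states removes this requirement. We consider mixtures of wells with weights at least $w$. Each well has Hessian bounded by $L$ and log-Sobolev constant $\tau$, and is observed through an unknown $1$-Lipschitz map. The hidden and observed dimensions are at most $n$. The wells need not be convex or have separated means, and the data need not have a density. For the reversible form of the diffusion map at bandwidth $\ve\le\tau$, the eigenvalues and the spectrally separated eigenspaces can be estimated to accuracy $\delta$ from
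\[
\exp\Big(C\,\frac{\tau}{\ve}\,\log^5\frac{2n\tau}{\ve w\delta}\Big)
\]
independent samples, where $C$ depends only on $\tau L$. If the wells are observed directly, the power $5$ becomes $2$. This is optimal up to $C$ for fixed $\delta\le1/4$, $w\le1/2$, $\tau L\ge3$ and $\ve/\tau\le 1/12$. If the data have a potential whose Hessian is bounded below, the slow Fokker-Planck eigenvalues and eigenfunctions are also obtained at quasi-polynomial cost. Our estimator is an exhaustive search, so the results concern sample size and not running time.
\end{abstract}

\section{Introduction}

Simulations of molecules and other noisy systems produce data with thousands of coordinates, while the questions asked about them concern a few slow variables. Typically the system relaxes quickly inside each of several metastable states and rarely moves between them. The slow variables are then described by the leading eigenfunctions of a Fokker-Planck operator. Nadler, Lafon, Coifman and Kevrekidis \cite{NLCK} proposed to compute these reaction coordinates from equilibrium samples by means of diffusion maps \cite{CL}. They identified the operators obtained as the sample grows and the bandwidth shrinks. Their premise was that a separation of time scales makes a high dimensional system effectively simple.

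The later quantitative theory does not reflect this premise. Its rates have the intrinsic dimension in the exponent \cite{GGHS}. Even at fixed bandwidth, the recent bounds of Divol \cite{Divol} require sample points in every ball of the size of the kernel. Fast variables contribute fully to this dimension. For a standard Gaussian in $\R^n$, the kernel matrix at fixed bandwidth is essentially the identity until the sample is exponentially large.

Better bounds are known when a suitable space of functions is available in advance. Pillaud-Vivien and Bach \cite{PB} work in a given reproducing kernel space. Bizeul and Klartag \cite{BK} prove dimension-free polynomial approximation for strongly log-concave measures, and Gatmiry, Kelner and Lee \cite{GKL} use polynomials to learn Gaussian mixtures. The work closest to ours is that of Baliga \cite{Baliga}. Among other results, it shows that the score at a fixed noise level costs $\exp(\Theta(\log^2n))$ samples for densities with a Lipschitz score whose Gaussian posteriors all have bounded covariance. An appendix there treats some mixtures. The mechanism is that low order moments determine such laws.

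In this paper we allow non-convex wells, as in the mixture model used for multimodal sampling \cite{KLV}, and we allow them to be observed through arbitrary Lipschitz maps. The class includes every finite mixture of Lipschitz images of Gaussians, and thus data on curved manifolds of dimension proportional to $n$. Moments no longer suffice: in Section \ref{s:chain} the reaction coordinate is asymptotically orthogonal to all polynomials of degree below $n/4$. We prove that quasi-polynomially many samples nevertheless determine the diffusion map. For directly observed wells we find the exact order $n^{\Theta((\tau/\ve)\log n)}$, at fixed accuracy, weights and condition number.

The proof counts the distributions that can be told apart at resolution $\ve$. If two wells are at distance $r$, the Langevin dynamics of the first, started from the second, comes within a small fraction of $r$ of its equilibrium in bounded time. The resulting displacement is a function of low energy, and so has a short description in the eigenfunctions of the reference system. After $O(\log n)$ such corrections the well is identified. A Lipschitz observation is handled by conditioning on a slightly perturbed copy of the hidden state. The conditional laws are narrow enough to be determined by their moments, although the law itself is not.

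\section{Problem Setup}\label{s:setup}

Let $\gamma_s$ be the centered Gaussian density with covariance $sI$, and write $p_s=p*\gamma_s$ and $P_sg=g*\gamma_s$. For tensors, $|\cdot|$ is the Hilbert-Schmidt norm. A {\em well} with parameters $(\tau,L)$ is a probability density $p=e^{-U}$ with $U\in C^2$, $\|\nabla^2U\|_\op\le L$, and
\begin{equation}\label{lsi}
\mathrm{Ent}_p(f^2)\le2\tau\int|\nabla f|^2\,dp\qquad\mbox{for all smooth }f .
\end{equation}
Thus the dynamics $dx=-\nabla U\,dt+\sqrt2\,dW$ dissipates relative entropy on the time scale $\tau$. We put $\kappa=\tau L$ and assume $\kappa\ge1$.

The data are independent samples from a law in the class $\M=\M(\tau,L,w)$ of mixtures
\[
p=\sum_iw_i\,(\Psi_i)_\#\,p^i,\qquad w_i\ge w,
\]
where the $p^i$ are wells on $\R^n$ and the maps $\Psi_i:\R^n\to\R^n$ are $1$-Lipschitz. Unequal hidden and observed dimensions are covered by padding. In the subclass $\M_0$, all $\Psi_i$ are the identity. Only $\tau$, $L$ and $w$ are known. Nothing is assumed about the positions of the wells or the barriers between them.

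We use the following standard facts; see \cite{BGL}.

\begin{itemize}
\item[(F1)] Inequality (\ref{lsi}) implies the Poincar\'e inequality with constant $\tau$, subgaussian linear functionals with variance proxy $\tau$, and
\[
W_2(q,p)^2\le2\tau\,\KL(q|p)\le\tau^2\int|\nabla\log(q/p)|^2\,dq .
\]
It holds if $\nabla^2U\ge I/\tau$, and is preserved by products and $1$-Lipschitz maps. It holds for $p_s$ with constant $\tau+s$. Multiplying the density by a function with values in $[c,c']$ multiplies the constant by at most $c'/c$.

\item[(F2)] Let $U_s=-\log p_s$, and let $\nu_y\propto p(x)\gamma_s(y-x)$ be the posterior. Then
\[
\nabla U_s(y)=\frac{y-\mathrm{mean}(\nu_y)}s,\qquad\nabla^2U_s(y)=\frac Is-\frac{\mathrm{Cov}(\nu_y)}{s^2}.
\]
If $\|\nabla^2U\|_\op\le L$ and $s\le1/(2L)$, then $\nu_y$ satisfies (\ref{lsi}) with constant $2s$. The Brascamp-Lieb and Cram\'er-Rao inequalities then give $\|\nabla^2U_s\|_\op\le2L$.

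\item[(F3)] The Hermite expansion gives $\sum_{j\ge0}s^j|\nabla^jP_sg|^2/j!=P_s(g^2)$.
\end{itemize}

\section{Diffusion Maps in High Dimensions}

\subsection{Finite Data}

Let $X\sim p$ and $Y=X+\sqrt\ve\,W$, with $W$ standard Gaussian. Regard $P=P_\ve$ as a map from $L^2(p_\ve)$ to $L^2(p)$. Its adjoint
\[
P^*f(y)=\E[f(X)\,|\,Y=y]=\int\frac{\gamma_\ve(x-y)}{p_\ve(y)}f(x)\,dp(x)
\]
is the backward operator of \cite{NLCK}. We use its singular value decomposition, that is, the spectra of $T=PP^*$ on $L^2(p)$ and $S=P^*P$ on $L^2(p_\ve)$. These operators are studied in \cite{KP,CCSW}. The chain $T$ is exactly reversible for the law of the data, and its small bandwidth limit is that of the normalization $\alpha=1/2$ in \cite{NLCK}. Section \ref{s:gauss} explains why reversibility matters here.

For $p\in\M$ the operator $P$ is compact. Indeed, by (F3) it maps the unit ball to functions of bounded energy, whose pullbacks to each well form a precompact set by Lemma \ref{l:count} below. Let $1=\mu_0\ge\mu_1\ge\dots$ be the eigenvalues and $\varphi_j$ the orthonormal eigenfunctions of $S$. Those of $T$ are $\psi_j=\mu_j^{-1/2}P\varphi_j$. We consider the diffusion map $(\mu_j^m\psi_j)_j$ at the relaxation time of the wells,
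\[
m=\lceil2\tau/\ve\rceil .
\]
Throughout, $a=5$ for the class $\M$ and $a=2$ for $\M_0$.

\begin{theorem}\label{t:upper}
Let $0<\ve\le\tau$ and $0<\delta\le1/2$. There are a constant $C=C(\kappa)$ and an estimator $(\hat\mu_j,\hat\psi_j)_j$ with the following property. For every $p$ in the class, given
\[
N\ge\exp\Big(C\,\frac\tau\ve\,\log^a\frac{2n\tau}{\ve w\delta}\Big)
\]
samples, with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $|\hat\mu_j^m-\mu_j^m|\le\delta$ for all $j$;
\item[(ii)] whenever $\mu_j^m-\mu_{j+1}^m\ge\delta$, there is an orthonormal basis $f_0,\dots,f_j$ of $\mathrm{span}(\psi_0,\dots,\psi_j)$ with $\|\hat\psi_i-f_i\|_{L^2(p)}\le\delta$ for all $i\le j$.
\end{itemize}
\end{theorem}

The exponent for $\M_0$ cannot be improved, even if one only wants to know whether the system is metastable.

\begin{theorem}\label{t:lower}
Let $n$ be large and $n^{-1/30}\le\ve\le1/6$. Suppose that an estimator approximates $\mu_1^m$ within $1/4$, with probability at least $2/3$, for every $p\in\M_0(2,\frac32,\frac12)$. Then it uses at least $\exp(c\,\ve^{-1}\log^2n)$ samples, where $c>0$ is absolute.
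\end{theorem}

These theorems are proved in Sections \ref{s:proof} and \ref{s:lower}.

\subsection{The Continuum Limit}

Suppose now that $p=e^{-U}$. Let $0=\lambda_0\le\lambda_1\le\dots$ be the eigenvalues of $-\Delta+\nabla U\cdot\nabla$ in $L^2(p)$, with orthonormal eigenfunctions $e_j$. The spectrum is discrete by the compactness noted above.

\begin{theorem}\label{t:fp}
Let $p=e^{-U}$ belong to the class, with $U\in C^2$ and $\nabla^2U\ge-LI$. Let $0<\eta\le1/2$ and $0<\lambda_*\le1/\tau$. From
\[
N\ge\exp\Big(\frac{C(\kappa)}\eta\log^a\frac{2n}{w\eta\tau\lambda_*}\Big)
\]
samples one obtains, with probability at least $1-\eta$, estimates satisfying
\[
|\hat\lambda_j-\lambda_j|\le\eta\max(\lambda_j,\lambda_*)\qquad\mbox{whenever }\lambda_j\le1/\tau .
\]
If moreover $\lambda_{j+1}-\lambda_j\ge\eta\max(\lambda_j,\lambda_*)$, then $\hat\psi_0,\dots,\hat\psi_j$ are each within $\eta$ in $L^2(p)$ of orthonormal functions $f_0,\dots,f_j$ with
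\[
\sum_{i\le j}\mathrm{dist}\big(f_i,\mathrm{span}(e_0,\dots,e_j)\big)^2\le\eta\,\frac{\lambda_0+\dots+\lambda_j}{\lambda_{j+1}-\lambda_j}.
\]
\end{theorem}

\begin{proof}
Take $\ve=\eta/(8L)$ and put $\lambda_j^\ve=(\mu_j^{-1}-1)/\ve$. By (F3) and by the Poincar\'e inequality for the posterior,
\[
\ve\int|\nabla Pg|^2dp\le\|g\|^2-\|Pg\|^2,\qquad
\langle f,(I-T)f\rangle\le\frac\ve{1-L\ve}\int|\nabla f|^2dp .
\]
The min-max principle gives $\lambda_j\le\lambda_j^\ve$ and $1-\mu_j\le\ve\lambda_j/(1-L\ve)$. For $\lambda_j\le1/\tau\le L$ it follows that $\lambda_j^\ve\le(1+\eta/2)\lambda_j$.

We have $\mu_j^m=\Phi(\lambda_j^\ve)$ for the decreasing function $\Phi(\lambda)=(1+\ve\lambda)^{-m}$, and $|\Phi'|\ge2\tau e^{-12}$ on $[0,3/\tau]$. Apply Theorem \ref{t:upper} with $\delta=e^{-12}\eta\tau\lambda_*$ and set $\hat\lambda_j=\Phi^{-1}(\hat\mu_j^m)$. Then $|\hat\lambda_j-\lambda_j^\ve|\le\eta\lambda_*/2$, which proves the first claim.

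Under the gap assumption, $\lambda_{j+1}^\ve-\lambda_j^\ve\ge\eta\lambda_*/2$, so part (ii) applies. Its basis has the same total energy as $\psi_0,\dots,\psi_j$, which is at most $\sum_{i\le j}\lambda_i^\ve$. Expanding in the $e_l$ shows that this energy is at least $\sum_{i\le j}\lambda_i$ plus $(\lambda_{j+1}-\lambda_j)$ times the sum of squared distances.
\end{proof}

\section{The Number of Distinguishable Wells}

Let $H(\mathcal F,\eta)$ be the logarithm of the least number of sets of $L^1$ diameter at most $\eta$ that cover $\mathcal F$. The following bound is the core of the paper.

\begin{theorem}\label{t:entropy}
Let $0<s\le\tau$ and $0<\eta\le1/2$. Let $\mathcal F$ consist of the densities $q_s$, where $q$ has mean within $2\sqrt{\tau n}$ of a given point and is either a well ($a=2$) or a $1$-Lipschitz image of a well ($a=5$). Then
\[
H(\mathcal F,\eta)\le\exp\Big(C(\kappa)\,\frac\tau s\,\log^a\frac{2n\tau}{s\eta}\Big).
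\]
\end{theorem}

In Sections \ref{s:direct} and \ref{s:nonlin} we rescale so that $\tau=1$ and take the given point to be the origin. Constants $C$ may depend on $L=\kappa$.

\subsection{Directly observed wells}\label{s:direct}

We need two lemmas, both proved in the Appendix. The first follows E.~Milman's method \cite{Milman} of combining a Harnack inequality with hypercontractivity.

\begin{lemma}\label{l:count}
For a well with parameters $(\tau,L)$ on $\R^d$, the operator $-\Delta+\nabla U\cdot\nabla$ has discrete spectrum, with at most $2(120\,\tau Ld)^{\tau\Lambda}$ eigenvalues in $[0,\Lambda]$.
\end{lemma}

\begin{lemma}\label{l:smooth}
Let $e^{-U},e^{-V}$ be probability densities whose potentials have Hessians bounded by $\ell$, and let $\sigma\le1/(2\ell)$. Let $\nu_y$ be the posterior for $U$ at noise $\sigma$, and put $G(y)=\|\nabla U-\nabla V\|_{L^2(\nu_y)}$. Then $G$ is $4\ell$-Lipschitz, and
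\[
|\nabla U_\sigma-\nabla V_\sigma|\le2G,\qquad|\nabla^2U_\sigma-\nabla^2V_\sigma|\le\frac{6G}{\sqrt\sigma},
\]
\[
|\nabla^2V_\sigma(y)-\nabla^2V_\sigma(y')|\le\frac{6\ell}{\sqrt\sigma}\,|y-y'| .
\]
\end{lemma}

Note that the Hessians are compared in Hilbert-Schmidt norm, with no factor of the dimension. For wells $p=e^{-U^p}$ and $p'=e^{-U^{p'}}$ put
\[
\rho(p,p')=\|\nabla U^p-\nabla U^{p'}\|_{L^2(p)} .
\]
The next lemma says that a small amount of noise and a short description halve this distance.

\begin{lemma}\label{l:halve}
Let $\ell=2L$ and $\sigma\le1/(2\ell)$. Let $\mathcal A$ be a family such that $p$ and $p_\sigma$ are wells with parameters $(2,\ell)$ for all $p\in\mathcal A$, and $\rho(p,p')\le r$ for all $p,p'\in\mathcal A$. Then $\mathcal A$ can be partitioned into at most $\exp\big((2n(1+1/r))^{C/\sigma}\big)$ classes, within each of which $\rho(p_\sigma,p'_\sigma)\le r/2$.
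\end{lemma}

\begin{proof}
{\em Step 1: relaxation from a common start.} Fix $p^0\in\mathcal A$. Put $b=1/(24\ell)$ and $t_*=4\log(1/b)$. Choose $J\le Cn(1+r^{-2})$ so that $h=t_*/J$ satisfies $h\le1/(8\ell^2)$ and $16hn\ell^2\le b^2r^2$. For $p\in\mathcal A$ define
\[
Z^p_{j+1}=Z_j^p-h\nabla U^p_\sigma(Z^p_j)+\sqrt{2h}\,\xi_{j+1},\qquad Z_0^p=Z_0\sim p^0_\sigma,
\]
using the same $Z_0$ and the same independent standard Gaussians $\xi_j$ for all $p$. A superscript $0$ refers to $p^0$. All these variables are functions of $(Z_0,\xi_1,\dots,\xi_J)$. The law $\pi$ of this vector is a well with parameters $(2,\ell)$ in dimension $d=n(J+1)$. Norms below are in $L^2(\pi)$.

By \cite[Theorem 1]{VW}, for a target with parameters $(2,\ell)$ and $h\le1/(8\ell^2)$,
\[
\KL(\mathrm{law}\,Z_j^p\,|\,p_\sigma)\le e^{-jh/2}\,\KL(p^0_\sigma|p_\sigma)+16hn\ell^2 .
\]
Since $\KL(p^0_\sigma|p_\sigma)\le\KL(p^0|p)\le r^2$, fact (F1) gives
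\begin{equation}\label{relax}
W_2(\mathrm{law}\,Z_J^p,p_\sigma)\le3br,\qquad W_2(\mathrm{law}\,Z_j^0,p^0_\sigma)\le2br\quad(j\le J).
\end{equation}

{\em Step 2: the displacement has low energy.} Let $G$ be the function of Lemma \ref{l:smooth} for $U=U^0$ and $V=U^p$. Its $L^2(p_\sigma^0)$ norm is $\rho(p^0,p)\le r$. It is $4\ell$-Lipschitz, so (\ref{relax}) gives $\|G(Z_j^0)\|\le2r$. The difference $\Delta_j=Z_j^p-Z_j^0$ satisfies
\[
|\Delta_{j+1}|\le(1+h\ell)|\Delta_j|+2hG(Z_j^0),
\]
and hence $\|\Delta_j\|\le Cr$.

Let $D$ denote the derivative in all $d$ variables. The matrices $M_j=DZ_j^0(DZ_j^0)^T$ obey $\|M_{j+1}\|_\op\le(1+h\ell)^2\|M_j\|_\op+2h$, so $\|DZ_j^0\|_\op\le C$ everywhere. Moreover,
\[
D\Delta_{j+1}=\big(I-h\nabla^2U_\sigma^p(Z_j^p)\big)D\Delta_j-hB_j\,DZ_j^0,
\]
where $B_j=\nabla^2U^p_\sigma(Z_j^p)-\nabla^2U_\sigma^0(Z_j^0)$. Lemma \ref{l:smooth} gives
\[
|B_j|\le6\sigma^{-1/2}\big(\ell|\Delta_j|+G(Z_j^0)\big).
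\]
Thus $\|B_j\|$ and $\|D\Delta_j\|$ are at most $Cr/\sqrt\sigma$. The same estimates show that
\[
F_p=\big(\Delta_J,\ \nabla U^p_\sigma(Z_J^p)-\nabla U^0_\sigma(Z_J^0)\big):\R^d\to\R^{2n}
\]
satisfies $\|F_p\|^2+\sigma\|DF_p\|^2\le Cr^2$.

{\em Step 3: description.} Project each coordinate of $F_p$ on the eigenfunctions of $\pi$ with eigenvalue at most $C/(b^2\sigma)$. This changes $F_p$ by at most $br$. By Lemma \ref{l:count}, the projections lie in a ball of radius $Cr$ in a space of dimension at most $(2n(1+1/r))^{C/\sigma}$. This space does not depend on $p$. Partition the ball into sets of diameter $br$, and partition $\mathcal A$ accordingly. The number of classes is as claimed.

For $p,p'$ in one class, $\|F_p-F_{p'}\|\le3br$. Hence both $\|Z_J^p-Z_J^{p'}\|$ and $\|\nabla U^p_\sigma(Z_J^p)-\nabla U^{p'}_\sigma(Z_J^{p'})\|$ are at most $3br$, and so
\[
\|(\nabla U^p_\sigma-\nabla U^{p'}_\sigma)(Z_J^p)\|\le3(1+\ell)br .
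\]
This vector field is $2\ell$-Lipschitz. By (\ref{relax}), $\rho(p_\sigma,p'_\sigma)\le3(1+3\ell)br\le r/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:entropy} for $a=2$]
Convolution contracts $L^1$, so we may assume $s\le1/(4L)$. By (F1) and (F2), all $p_t$ with $t\le s$ are wells with parameters $(2,2L)$. Integration by parts gives $\int|\nabla U^p|^2dp\le Ln$, and two wells of the family have $W_2^2\le18n$. Hence initially $\rho\le7L\sqrt n$.

Let $I=\lceil\log_2(14L\sqrt n/\eta)\rceil$ and $\sigma=s/I$. Apply Lemma \ref{l:halve} $I$ times, each time to the smoothed members of every class obtained so far. At the end $\rho(p_s,p_s')\le\eta/2$ within each class, so $\|p_s-p_s'\|_1\le\eta$ by (F1) and Pinsker's inequality. The logarithm of the number of classes is at most $I\,(2n(1+2/\eta))^{CI/s}$.
\end{proof}

\subsection{Nonlinear observations}\label{s:nonlin}

We first extend the bound to signed measures. Let $\mathcal G$ consist of the functions $(vp)*\gamma_\sigma$, where $p$ is a centered well, $v$ is measurable with $|v|\le1$, and $\sigma\le1/(2L)$ is fixed. We claim that for $\zeta\le1/2$,
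\begin{equation}\label{signed}
H(\mathcal G,\zeta)\le\exp\Big(\frac C\sigma\log^2\frac{2n}{\sigma\zeta}\Big).
\end{equation}
Put $\theta=\sigma/16$ and $q=(1+\theta v)p/c$, where $c\in[\frac12,2]$ normalizes $q$. Then $q_{\sigma/2}=(1+\theta\bar v)p_{\sigma/2}/c$, where $\bar v$ is the posterior mean of $v$ at noise $\sigma/2$. The posterior covariance is at most $\sigma I$, so differentiation gives $|\nabla\bar v|\le2/\sqrt\sigma$ and $\|\nabla^2\bar v\|_\op\le8/\sigma$. Therefore $q_{\sigma/2}$ is a well with parameters $(4,3L)$, and its mean has norm at most $2\sqrt n$. Since $(vp)*\gamma_\sigma=(cq_\sigma-p_\sigma)/\theta$, the case $a=2$ and a grid for $c$ prove (\ref{signed}).

The second ingredient, proved in the Appendix, concerns measures much narrower than the noise.

\begin{lemma}\label{l:moments}
Let $R\ge\max(n,2)$, $1/R\le s\le1$ and $k=\lceil2\log_2R\rceil$. Let $\nu,\nu'$ be probability measures on $\R^n$ with second moments at most $R$ and Poincar\'e constants at most $s/(16k)$. If their moments of order at most $2k$ differ by at most $R^{-C_0k}$, where $C_0$ is a suitable absolute constant, then $\|\nu_s-\nu'_s\|_1\le4/R$.
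\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:entropy} for $a=5$]
Let $q=\Psi_\#p$. After a translation absorbed in $\Psi$, the well $p$ is centered. Put
\[
R=\frac{64n}{s\eta},\qquad k=\lceil2\log_2R\rceil,\qquad\sigma=\frac s{32kL},\qquad\zeta=R^{-C_1k},
\]
with $C_1$ large. For multi-indices with $|\alpha|\le2k$, let $h_\alpha=(\Psi^\alpha p)*\gamma_\sigma$.

We have $\int|x|^2dq\le5n$, and the Poincar\'e inequality gives $|x|$ exponential tails. Hence $\int(\Psi^\alpha)^2dp\le R^{Ck}$. Clipping $\Psi^\alpha$ at a level $R^{C'k}$ therefore changes $h_\alpha$ by at most $\zeta/4$ in $L^1$. Apply (\ref{signed}) to each of the at most $(n+1)^{2k}$ clipped functions, after dividing by that level. This partitions the pairs $(p,\Psi)$ into at most $\exp\exp(Cs^{-1}\log^5R)$ classes, within each of which
\[
\|h_\alpha-h'_\alpha\|_1\le\zeta\qquad\mbox{for all }|\alpha|\le2k .
\]

It remains to bound $\|q_s-q_s'\|_1$ within a class. Let $Z\sim p$, and let $\nu^z$ be the law of $\Psi(Z)$ given $Z+\sqrt\sigma\,W=z$. By (F2) its Poincar\'e constant is at most $2\sigma\le s/(16k)$. Its moments are $m_\alpha(z)=h_\alpha(z)/p_\sigma(z)$. Define $\nu'^z$ and $m'_\alpha$ in the same way, and let $\omega=\min(p_\sigma,p'_\sigma)$.

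Outside a set of $\omega$-mass $10n/R$, both conditional laws have second moment at most $R$. At such $z$ we have $|m_\alpha'|\le R^{Ck}$, and therefore
\[
\omega\,|m_\alpha-m'_\alpha|\le|h_\alpha-h'_\alpha|+R^{Ck}|h_0-h_0'| .
\]
For $C_1$ large, Markov's inequality shows that Lemma \ref{l:moments} applies outside a further set of $\omega$-mass $1/R$. Consequently
\[
\|q_s-q'_s\|_1\le\|p_\sigma-p_\sigma'\|_1+\int\omega(z)\,\|\nu^z_s-\nu'^z_s\|_1\,dz\le\zeta+\frac{2(10n+1)+4}R\le\eta .\qedhere
\]
\end{proof}

\subsection{From the density to the spectrum}\label{s:proof}

Two independent noisy copies of one data point have the joint density
\begin{equation}\label{pair}
K(y,y')=\gamma_{2\ve}(y-y')\,p_{\ve/2}\Big(\frac{y+y'}2\Big).
\end{equation}
This is the stationary two-point law of $S$. Thus $p_{\ve/2}$ determines the diffusion map, and the Appendix shows that it does so stably.

\begin{lemma}\label{l:stable}
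Let $\eta=(\delta w/m)^{C_2}$, with $C_2$ a suitable absolute constant. Suppose that $p,\hat p\in\M$ and $\|p_{\ve/2}-\hat p_{\ve/2}\|_1\le\eta$. Let $(\hat\mu_j,\hat\varphi_j)$ be the eigenpairs of $S$ for $\hat p$. Put $\hat\psi_j=\hat\mu_j^{-1/2}P[\hat\varphi_j]$ when $\hat\mu_j>0$, where $[\,\cdot\,]$ denotes clipping at $\pm\eta^{-1/4}$. Then (i) and (ii) of Theorem \ref{t:upper} hold.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Set aside $N_0=\lceil2w^{-1}\log(2/(w\delta))\rceil$ samples. Each observed component puts mass at least $3/4$ within $2\sqrt{\tau n}$ of its mean. Hence, with probability at least $1-\delta/2$, each of these means is that close to one of the $N_0$ points.

Take $\eta$ from Lemma \ref{l:stable}. Apply Theorem \ref{t:entropy} with $s=\ve/2$ around each of the $N_0$ points, and take a net of the admissible weights. This gives a finite set $\mathcal N$ of members of the class, one of which has its smoothing within $\eta/7$ of $p_{\ve/2}$. There are at most $1/w$ components, so $\log|\mathcal N|$ is bounded by an expression of the form stated in the theorem.

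Add noise $\gamma_{\ve/2}$ to the remaining samples, and select $\hat p\in\mathcal N$ by the minimum distance estimate of Yatracos. By \cite[Theorem 6.3]{DL}, its $L^1$ error is at most three times the best error in $\mathcal N$, plus four times the largest deviation of the empirical measure on $|\mathcal N|^2$ fixed sets. By Hoeffding's inequality, $C\eta^{-2}\log(2|\mathcal N|/\delta)$ samples make this at most $\eta$ with probability $1-\delta/2$. Lemma \ref{l:stable} completes the proof.
\end{proof}

\section{Examples}

\subsection{Parabolic potential}\label{s:gauss}

For a one-dimensional Gaussian of variance $\tau$, the eigenvalues of $T$ are $(\tau/(\tau+\ve))^j$, the values found in \cite{NLCK}. Now let $p$ be standard Gaussian in $\R^n$, and fix $\ve\le1$. For $N\le e^{cn}$, all squared distances between samples exceed $n$ with high probability. The empirical Markov matrix then tends to the identity, although $\mu_1=1/(1+\ve)$. So the estimator of Theorem \ref{t:upper} cannot be replaced by this matrix.

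The choice of normalization matters too. The normalized graph Laplacian has stationary law proportional to $p\,p_\ve$. This Gaussian has a different variance from $p$, and so becomes singular to the data as $n\to\infty$.

\subsection{A slow variable coupled to a non-convex bath}

Let $\|\nabla^2U\|_\op\le L_0$, and suppose that the conditional laws given $x_1$ satisfy (\ref{lsi}) with constant $\tau_0$. Suppose that the free energy $V(x_1)$ has $V''\ge1/\tau_0$ outside $[-A,A]$. Inside, it may have many minima. The Poincar\'e inequality gives $V''\ge-L_0-\tau_0L_0^2$ everywhere. Put
\[
e^{g(t)}=\sum_{|j|\le\lceil\beta A\rceil}e^{j\beta t-j^2/2}.
\]
Then $g''/\beta^2$ is the variance of a truncated discrete Gaussian. It is bounded above everywhere, and bounded below on $[-A,A]$, by positive absolute constants.

The density $p$ is a mixture of the densities proportional to $p\,e^{j\beta x_1-g(x_1)}$. For $\beta$ large in terms of $L_0$ and $\tau_0$, each has a uniformly convex free energy and unchanged conditional laws. By the two-scale criterion of Otto and Reznikoff \cite{OR}, each is a well with parameters depending only on $L_0$ and $\tau_0$. Theorems \ref{t:upper} and \ref{t:fp} therefore apply with $a=2$, without knowledge of the slow direction. The constants do not depend on the barrier heights, which enter only through $w$ and the choice of $\lambda_*$.

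\subsection{A reaction coordinate invisible to polynomials}\label{s:chain}

Let $n=4J$. Take independent uniform angles $\theta_1,\dots,\theta_{J-1}$, and put $\theta_0=0$ and $\theta_J=b\pi$, where $b$ is a fair bit. We observe
\[
X=\big(e^{2i\theta_j},\ e^{i(\theta_j-\theta_{j-1})}\big)_{j\le J}\in\R^n .
\]
The data lie on two tori of dimension $J-1$. Each is a $\sqrt{16\pi}$-Lipschitz image of a standard Gaussian, so $p\in\M$ with $\tau=16\pi$ and $\kappa=1$.

Adding $\pi$ to $\theta_j,\dots,\theta_J$ exchanges the tori and changes only the $j$-th link $e^{i(\theta_j-\theta_{j-1})}$. A monomial of degree less than $J$ omits some link. Hence $f=(-1)^b$ is orthogonal to all polynomials of degree less than $n/4$.

Take $\ve=1/(16\log n)$. With probability at least $1-1/(2n)$, the noise moves every complex coordinate by less than $1/2$. The angles can then be recovered in order, each to within $\pi/12$, by choosing the square root that agrees best with the preceding link. Thus $\langle f,(I-T)f\rangle\le2/n$. On the other hand, (F3) and the Poincar\'e inequality on each torus give $\mu_2\le\tau/(\tau+\ve)$. It follows that $\psi_1=\pm f+o(1)$ in $L^2(p)$, and that $\mu_1^m-\mu_2^m\ge1/2$ for large $n$. Theorem \ref{t:upper} recovers $\mathrm{span}(1,\psi_1)$ to any fixed accuracy from $\exp(O(\log^6n))$ samples.

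\subsection{Two wells that are hard to detect}\label{s:lower}

We prove Theorem \ref{t:lower}. The construction uses a random tensor field on the sphere, as do the lower bounds in \cite{Baliga}. We may assume $n=2q$, adding one Gaussian coordinate otherwise. Put
\[
k=\Big\lfloor\frac{\log q}{16\ve}\Big\rfloor\le q^{1/20},\qquad\beta=q^{-1/4}.
\]
Let $G$ be a tensor of order $k+1$ on $\R^q$ with independent standard Gaussian entries. Define $F(u)=\beta\,G(\cdot,\omega,\dots,\omega)$, where $\omega=u/|u|$. The coordinates of $F$ are independent Gaussian fields with covariance $\beta^2\langle\omega,\omega'\rangle^k$.

Let $p^G$ be the law of $(u,v)$ with $v=\varsigma F(u)+z$, where $u,z$ are standard Gaussian and $\varsigma$ is a fair sign. Let $p^*$ be the centered Gaussian with variances $1$ in $u$ and $1+\beta^2$ in $v$. It belongs to the class and has $\mu_1^m\le(1+\ve/2)^{-4/\ve}\le1/3$.

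{\em Modification into wells.} A net argument shows that the injective norm of $G$ is at most $Ck\sqrt q$ with probability $1-e^{-q}$. On this event, $\|\nabla^jF\|_\op\le Ck^{j+1}q^{1/4-j/2}$ for $j\le2$ and $|u|\ge\sqrt q/4$.

Let $\chi(|u|,|v|)$ be a cutoff that equals $1$ where $|u|\ge\sqrt q/2$ and $|v|\le2\sqrt q$, vanishes where $|u|\le\sqrt q/4$ or $|v|\ge4\sqrt q$, and has $j$-th derivatives $O(q^{-j/2})$. Consider the potentials
\[
\tfrac12(|u|^2+|v|^2)+\chi\cdot\big(\mp\langle v,F\rangle+\tfrac12|F|^2\big).
\]
The second term is $O(kq^{3/4})$ and has Hessian $O(k^3q^{-1/4})=o(1)$. After normalization these are wells with parameters $(2,\frac32)$. Their equal mixture $\tilde p^G$ is within $e^{-cq}$ of $p^G$ in total variation, since the region $\chi\ne1$ has exponentially small mass for both.

{\em Metastability.} Let $(u',v')$ be the noisy observation, and put $g=\mathrm{sign}\langle v',F(u')\rangle$. With probability $1-e^{-cq}$ we have $|u'-u|^2\le2\ve|u|^2$, and then
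\[
\langle\omega,\omega'\rangle^k\ge(1-2\ve)^{k/2}\ge q^{-1/8}.
\]
Given such $u,u'$, and averaging over $G$ as well, $\varsigma\langle v',F(u')\rangle$ has mean at least $q^{7/8}\beta^2$ and variance at most $6q\beta^2$. Hence $g\ne\varsigma$ with probability at most $7q^{-1/4}$. For $G$ outside an event of probability $o(1)$, this error probability is at most $2q^{-1/8}$ under $\tilde p^G$. By symmetry $g$ has mean zero, so $\mu_1\ge\langle g,Sg\rangle\ge1-8q^{-1/8}$. As $m\le5n^{1/30}$, we get $\mu_1^m\to1$.

{\em Indistinguishability.} Take $N\le q^{k/8}$ samples from $p^G$, with $G$ random, and condition on the $u_i$ and $\varsigma_i$. The $q$ coordinates of $(v_1,\dots,v_N)$ are independent Gaussian vectors with covariance $(1+\beta^2)I+\beta^2B$. Here $B$ has zero diagonal and entries $\pm\langle\omega_i,\omega_j\rangle^k$, so
\[
\E|B|^2\le N^2(2k/q)^k\le q^{-k/4}.
\]
When $|B|\le1/2$, the relative entropy to the corresponding law under $p^*$ is at most $q|B|^2$, which tends to zero in probability. Also $Ne^{-cq}\to0$. So the samples from $\tilde p^G$ and from $p^*$ are at total variation distance $o(1)$. An estimator with error $1/4$ would distinguish them with probability $2/3-o(1)$. Therefore $N>q^{k/8}\ge\exp(c\ve^{-1}\log^2n)$. \qed

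\section{Summary and Discussion}

We have shown that equilibrium data of quasi-polynomial size determine the diffusion map of a metastable system with smooth, rapidly relaxing wells, even when the wells are seen through unknown Lipschitz maps. The exponent is governed by the ratio $\tau/\ve$ of the fast relaxation time to the bandwidth. For directly observed wells its order is sharp.

Several limitations remain. The constant $C(\kappa)$ produced by the proof grows at least exponentially in $\kappa$. We do not know whether the power $5$ can be lowered to $2$ for nonlinear observations, or whether (\ref{lsi}) alone suffices. Theorem \ref{t:lower} does not exclude a polynomial bound under the additional curvature assumption of Theorem \ref{t:fp}. Finally, our estimator searches a very large net, and we give no efficient algorithm.

\appendix

\section{Proofs of the auxiliary lemmas}

\subsection{Counting eigenvalues (Lemma \ref{l:count})}

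Let $Q_t$ be the Langevin semigroup, $\bar x$ the mean of $p$, and $\alpha=16\tau Ld$. Wang's Harnack inequality \cite[Section 5.6]{BGL}, at time $1/L$ and with exponent $\alpha\ge2$, gives
\[
|Q_{1/L}g(x)|^\alpha\le e^{2L|x-y|^2}\,Q_{1/L}(|g|^\alpha)(y).
\]
Move the exponential to the left, integrate in $y$, and use Jensen's inequality. This yields
\[
|Q_{1/L}g(x)|^2\le\|g\|_\alpha^2\exp\Big(\frac14+\frac{|x-\bar x|^2}{4\tau d}\Big).
\]
By Gross's theorem, $\|Q_tf\|_\alpha\le\|f\|_2$ for $t=\frac\tau2\log\alpha$. By Jensen's inequality over the coordinates and (F1), the exponential above has integral at most $e^{1/4}\sqrt2<2$. Hence $Q_{t+1/L}$ has squared Hilbert-Schmidt norm at most $2$. The number of eigenvalues up to $\Lambda$ is therefore at most $2e^{2\Lambda(t+1/L)}\le2(16e^2\tau Ld)^{\tau\Lambda}$. \qed

\subsection{Smoothing of differences (Lemma \ref{l:smooth})}

Let $\nu'_y$ be the posterior for $V$. The relative Fisher information of $\nu_y$ with respect to $\nu'_y$ is $G(y)^2$. By (F1) and (F2), $W_2(\nu_y,\nu_y')\le2\sigma G(y)$, which gives the bound on the gradients.

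Couple the centered versions $A,A'$ of the two posteriors optimally. Their covariances differ by $\E(A-A')A^T+\E A'(A-A')^T$. Both covariances are at most $2\sigma I$, so each term has Hilbert-Schmidt norm at most $\sqrt{2\sigma}\,\|A-A'\|_{L^2}$. With (F2) this gives the bound on the Hessians. The last inequality follows by comparing $V$ with its translate by $y'-y$.

Finally, the same argument gives $W_2(\nu_y,\nu_{y'})\le2|y-y'|$. Since $\nabla U-\nabla V$ is $2\ell$-Lipschitz, $G$ is $4\ell$-Lipschitz. \qed

\subsection{Narrow measures (Lemma \ref{l:moments})}

We first show that conditional expectations are nearly polynomial. Let $X\sim\nu$ have Poincar\'e constant $\theta\le1/(16k)$, and let $Y=X+W$. We claim that
\begin{equation}\label{poly}
f\perp\{\mbox{polynomials of degree}<k\}\mbox{ in }L^2(\nu_1)\ \Longrightarrow\ \|P_1f\|_{L^2(\nu)}\le2^{-k}\|f\| .
\end{equation}
We use the Appell tensors, which also appear in recent proofs of the Kannan-Lov\'asz-Simonovits conjecture \cite{BaK}. They are defined by
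\[
\frac{e^{\xi\cdot x}}{\E e^{\xi\cdot X}}=\sum_i\frac{\langle A_i(x),\xi^{\otimes i}\rangle}{i!}.
\]
For a symmetric tensor $B$, all derivatives of $\langle B,A_i\rangle$ of order less than $i$ have mean zero, and the $i$-th is $i!\,B$. Repeated use of the Poincar\'e inequality bounds its $L^2(\nu)$ norm by $i!\,\theta^{i/2}|B|$. Consequently, for $i\ge1$ and scalar $u$,
\[
|\E[A_i(X)u(X)]|\le i!\,\theta^{(i+1)/2}\|\nabla u\|_{L^2(\nu)} .
\]

Normalize $\|f\|=1$, and put $g=P_1f$ and $d_j=\|\nabla^jg\|_{L^2(\nu)}$. By (F3), $d_j\le\sqrt{j!}$. The terms of order $j$ in $\xi$ of
\[
\frac{e^{\xi\cdot Y}}{\E e^{\xi\cdot Y}}=\frac{e^{\xi\cdot X}}{\E e^{\xi\cdot X}}\;e^{\xi\cdot W-|\xi|^2/2}
\]
are polynomials of degree $j$ in $Y$. For $j<k$ they are orthogonal to $f$, which means that
\[
\E\nabla^jg(X)=-\sum_{i=1}^j\binom ji\,\mathrm{Sym}\,\E[A_i(X)\otimes\nabla^{j-i}g(X)] .
\]
One more use of the Poincar\'e inequality gives
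\[
d_j\le\sqrt\theta\,d_{j+1}+\sum_{i=1}^jk^i\theta^{(i+1)/2}d_{j+1-i}\qquad(j<k).
\]
Put $c_j=(2\sqrt\theta)^jd_j$. For $j<k$ we obtain
\[
c_j\le\Big(\frac12+\sum_{i\ge1}2^{i-1}(k\theta)^i\Big)\max_{l\le k}c_l\le\frac47\max_{l\le k}c_l .
\]
The maximum is therefore attained at $k$, and $d_0\le c_k\le(4k\theta)^{k/2}\le2^{-k}$. This proves (\ref{poly}).

Now let $s\le t\le R^3$ and $Y_t=X+\sqrt t\,W$. Let $Q$ minimize $\mathcal R(Q)=\E|X-Q(Y_t)|^2$ over polynomial maps of degree less than $k$. Define $\mathcal R'$ and $Q'$ likewise for $\nu'$. By rescaling and duality, (\ref{poly}) gives
\[
\E\big|\E[X|Y_t]-Q(Y_t)\big|^2\le4^{-k}R\le R^{-3},
\]
and the same for $\nu'$ and $Q'$.

The coefficients of $Q$ and $Q'$ are at most $R^{Ck}$. Indeed, Markov's inequality provides a point $x$ with $|x|^2\le3R$ and $P_t(|Q|^2)(x)\le3R$. Then (F3) bounds the Taylor coefficients of $P_tQ$ at $x$, and $Q=e^{-t\Delta/2}P_tQ$. Both risks are linear in the moments of order at most $2k$. For $C_0$ large, they therefore differ by at most $R^{-3}/2$ at $Q$ and at $Q'$. Hence
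\[
\|Q-Q'\|^2_{L^2(\nu_t')}=\mathcal R'(Q)-\mathcal R'(Q')\le R^{-3}.
\]
By (F2), the single field $(Q(y)-y)/t$ approximates the scores of both $\nu_t$ and $\nu_t'$, with mean squared errors at most $2R^{-3}t^{-2}$.

Choose one of the two measures by a fair coin, and let $D(t)$ be the mutual information between the coin and $Y_t$. By de Bruijn's identity, $-2D'(t)$ is the expected conditional variance, given $Y_t$, of the score of the chosen measure. Thus $-D'(t)\le R^{-3}t^{-2}$. Also $D(R^3)\le1/(2R^2)$, by the capacity of the Gaussian channel. So $D(s)\le2R^{-2}$, and Pinsker's inequality gives $\|\nu_s-\nu_s'\|_1^2\le8D(s)\le16R^{-2}$. \qed

\subsection{Stability of the spectrum (Lemma \ref{l:stable})}

{\em Hypercontractivity.} We use Gross's argument along the heat flow; compare \cite{CCSW}. Let $q$ satisfy (\ref{lsi}), and let $g$ be bounded above and away from zero. Put $u=P_{\ve-s}g$, and let $r(s)-1$ be a positive multiple of $1/(\tau+s)$. Then
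\[
\frac d{ds}\log\|u\|_{L^{r}(q_s)}=\frac{r'r^{-2}\,\mathrm{Ent}_{q_s}(u^r)+\frac12(r-1)\int u^{r-2}|\nabla u|^2dq_s}{\int u^r\,dq_s}\ge0,
\]
because $q_s$ has log-Sobolev constant $\tau+s$. Hence $P$ contracts $L^r(q_\ve)$ into $L^{\tilde r}(q)$, where $\tilde r-1=(r-1)(1+\ve/\tau)$.

For $p\in\M$, the integral of $|g|^r$ under any smoothed component is at most $1/w$ times its integral under $p_\ve$. So $P$ has norm at most $w^{-(1/r-1/\tilde r)}$ from $L^r(p_\ve)$ to $L^{\tilde r}(p)$. The operator $P^*$ contracts every $L^r$ norm, and $(1+\ve/\tau)^m\ge3$. Iterating gives
\begin{equation}\label{hyper}
\|S^mg\|_{L^4(p_\ve)}\le w^{-1/2}\|g\|_{L^2(p_\ve)},
\end{equation}
and the same holds for $\hat p$.

{\em Eigenvalues.} By (\ref{pair}), the one-step pair densities for $p$ and $\hat p$ are within $\eta$ in $L^1$. Changing one transition at a time shows that the $m$-step pair densities $K_m,\hat K_m$ are within $\eta'=2m\eta$. Let $A$ be the operator on $L^2(dy)$ with kernel $K_m(y,y')/\sqrt{p_\ve(y)p_\ve(y')}$, which is unitarily equivalent to $S^m$. Define $\hat A$ likewise. Put $\theta=\eta'^{1/5}$ and
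\[
\Omega=\Big\{y:\int|K_m-\hat K_m|(y,y')\,dy'\le\theta\,p_\ve(y)\Big\}.
\]
The complement of $\Omega$ has mass at most $2\theta^4$ under both $p_\ve$ and $\hat p_\ve$. By (\ref{hyper}) and H\"older's inequality, restricting the kernel of $A$ or $\hat A$ to $\Omega\times\Omega$ changes its operator by at most $3w^{-1/2}\theta$ in norm.

On $\Omega$ we have $|\hat p_\ve/p_\ve-1|\le\theta$. Replacing $\hat p_\ve$ by $p_\ve$ in the restricted kernel of $\hat A$ therefore costs at most $3\theta$. Replacing $\hat K_m$ by $K_m$ then costs at most $\theta$, by Schur's test. Altogether
\[
\|A-\hat A\|\le\zeta:=10w^{-1/2}\theta .
\]
For $C_2$ large, $\zeta\le\delta/4$, and Weyl's inequality proves (i).

{\em Eigenfunctions.} Assume the gap in (ii). By the Davis-Kahan theorem, the two spectral projections are within $C\zeta/\delta$ in norm. Polar decomposition then gives an orthonormal basis $g_0,\dots,g_j$ of $\mathrm{span}(\varphi_0,\dots,\varphi_j)$ with
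\[
\big\|\sqrt{p_\ve}\,g_i-\sqrt{\hat p_\ve}\,\hat\varphi_i\big\|_{L^2(dy)}\le C\zeta/\delta .
\]
In particular $\|(S^m-\hat\mu_i^m)g_i\|\le C\zeta/\delta$. On this span $S^m\ge\delta$, and $\hat\mu_i^m\ge\delta/2$. Therefore
\[
\|(S^{-1/2}-\hat\mu_i^{-1/2})g_i\|\le C\zeta\delta^{-5/2},\qquad\|g_i\|_{L^4(p_\ve)}\le w^{-1/2}/\delta,
\]
the latter by (\ref{hyper}). The functions $f_i=PS^{-1/2}g_i$ form an orthonormal basis of $\mathrm{span}(\psi_0,\dots,\psi_j)$.

Clipping at $M=\eta^{-1/4}$ satisfies $b\,|[u]-[v]|\le|bu-b'v|+2M|b-b'|$ for $b,b'\ge0$. Since $\|\sqrt{p_\ve}-\sqrt{\hat p_\ve}\|_2\le\sqrt\eta$, we get
\[
\|[\hat\varphi_i]-g_i\|_{L^2(p_\ve)}\le\frac{C\zeta}\delta+2M\sqrt\eta+\frac1{w\delta^2M}.
\]
Finally, $P$ is a contraction and $\hat\mu_i^{-1/2}\le(2/\delta)^{1/2}$. For $C_2$ large, these bounds give $\|\hat\psi_i-f_i\|_{L^2(p)}\le\delta$. \qed

\end{document}
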